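# Priced Sequencing of Exploration and Exploitation: Minimax All-State Regret in Discounted Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted reinforcement learning on a single trajectory, where the policy used at each step is charged its suboptimality from the worst initial state. Gupta and Srivastava proved a regret bound of $O(T^{2/3}\log T)$ for this criterion. We determine the minimax regret. With $S$ states, $A$ actions, diameter $D$ and effective horizon $H$, it is

$$\min\{D,H\}\,\big(SA\max\{D,H\}\big)^{1/3}T^{2/3}+H\sqrt{SA\min\{D,H\}\,T},$$

up to logarithmic factors and an additive term that is polylogarithmic in $T$. At high confidence and for large $T$, our upper and lower bounds agree up to a universal constant. The algorithm does not know $D$. When the optimal policy is unique, its regret is also bounded uniformly in time with high probability.

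## I. Introduction

A controller that learns while it operates may be asked to act from states far from its recent trajectory. It is then natural to judge its current policy by the loss from the worst initial state. Gupta and Srivastava [1] adopted this criterion for reinforcement learning (RL) in discounted Markov decision processes (MDPs). Extending the Deterministic Sequencing of Exploration and Exploitation (DSEE) method for bandits [2], they alternate uniformly random exploration with a robust policy and obtain regret $O(T^{2/3}\log T)$.

Their constant is inversely proportional to the smallest stationary probability under the uniform policy. It can be exponential in $S$ even when $D\le S$, as in a chain where one action advances and all others reset. They give no lower bound.

Several discounted RL algorithms have $\tilde O(\sqrt T)$ regret [3]–[5]. These bounds measure loss only at the visited states, and Theorem 3 shows that they cannot extend to the criterion of [1].

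The strongest bound in terms of $S,A,D,H$ that we could assemble from the literature is the following. Write $B=\min\{D,H\}$. With a simulator, $\tilde O(H^2B/\epsilon^2)$ samples per state-action pair yield an $\epsilon$-optimal policy [6], [7]. The collector of [8] obtains each sample in $\tilde O(D)$ steps. Charging $H$ for every exploration step gives the leading term $\tilde O((SADH^3B)^{1/3}T^{2/3})$, which exceeds ours by a factor $(H^2/B)^{1/3}$.

Wang [9] recently removed the navigation overhead for average-reward policy identification. Even if samples cost one step each, the calculation above would exceed our leading term by a factor $(H/D)^{2/3}$ when $D\le H$.

We close this gap by assigning a *price* to each state-action pair: the loss of the best policy that takes that action in that state. The algorithm explores for as long as some route offers information that is worth its total price. Define

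$$\Psi_T(z)=(SADHB^2z)^{1/3}\,T^{2/3}+H\sqrt{SAB\,z\,T},\tag{1}$$

and note that $DHB^2=B^3\max\{D,H\}$. We make two contributions.

1. We give an algorithm whose regret, with probability $1-\delta$ and at all times $T$, is $O(\Psi_T(\log(SA\log(2T)/\delta)))$ plus a term polylogarithmic in $T$. As a function of $T$, this is $O(T^{2/3}(\log\log T)^{1/3})$.
2. We prove the lower bound $\Omega(\Psi_T(\log(1/\delta)))$ for every algorithm, using MDPs that satisfy the assumptions of [1].

Several ingredients come from earlier work. The prices are a discounted, all-state version of the return gaps of [10], [11]. Inverse-count exploration rewards appear in [9], without prices. Optimistic planning with doubling counts is from [12], and preliminary estimation of the diameter is used in [8], [13]. The total-variance argument follows [14], [6]. The main new step is Lemma 6, whose proof uses the classical arguments for the martingale Carleson embedding and Garsia's lemma [15], [16].

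Section II states the problem and Section III describes the algorithm. Section IV proves the upper and lower bounds, and Section V concludes.

## II. Background and Problem Formulation

Consider an MDP with state space $\mathcal S$, action space $\mathcal A$, transition kernel $P$ and known discount factor $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have means $r(s,a)$. For rewards in $[0,R_{\max}]$, all regret bounds scale by $R_{\max}$. Both $P$ and $r$ are unknown. Let $S=|\mathcal S|$, $A=|\mathcal A|$ and $H=1/(1-\gamma)$.

The diameter $D(p)$ of a kernel $p$ is the maximum, over ordered pairs of distinct states, of the least expected time needed to travel from the first to the second. We put $D=D(P)$ and $B=\min\{D,H\}$, so $B\ge1$.

Throughout, $\|\cdot\|$ is the maximum norm and $\mathrm{sp}(h)=\max h-\min h$. The letter $C$ denotes a universal constant that may change from line to line. The loss of a stationary policy is $\mathcal L(\pi)=\|V^*-V^\pi\|\le H$.

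**Definition 1 (*Cumulative regret* [1]).** At the end of step $t-1$, having observed $s_t$, the algorithm selects a stationary, possibly randomized policy $\pi_t$. It then plays $a_t\sim\pi_t(\cdot\mid s_t)$. Its regret is

$$\mathbf R_T=\sum_{t=1}^T\mathcal L(\pi_t).$$

For a function $h$ on states, $Ph$ denotes the function $(s,a)\mapsto P_{sa}h=\sum_{s'}P(s'\mid s,a)h(s')$. We also regard $h$ itself as a function on pairs. For a deterministic policy $\pi$ and a function $c$ on pairs, let

$$G^\pi c(s)=\mathbb E^\pi_s\sum_{t\ge0}\gamma^tc(s_t,a_t).$$

Since $G^\pi(h-\gamma Ph)=h$, we have

$$\|G^\pi(h-Ph)\|=\|h-(1-\gamma)G^\pi Ph\|\le \mathrm{sp}(h).\tag{2}$$

For any kernel $p$ of finite diameter and any constant $u\ge0$,

$$h\ge ph-u\ \text{ at all pairs}\quad\Longrightarrow\quad \mathrm{sp}(h)\le uD(p).\tag{3}$$

Indeed, $h(s_t)-ut$ is a supermartingale, and we may stop it at the end of a fastest route from a minimizer of $h$ to a maximizer.

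The action gaps $\Delta=V^*-r-\gamma PV^*$ satisfy

$$V^*-V^\pi=G^\pi\Delta,\qquad 0\le\Delta\le V^*-PV^*+1.\tag{4}$$

In particular, (3) and $0\le V^*\le H$ give $\mathrm{sp}(V^*)\le B$.

The *return gap* of a pair is

$$g(s,a)=\min\{\mathcal L(\pi):\ \pi\text{ deterministic},\ \pi(s)=a\}.$$

The minimum is attained by an optimal policy of the MDP in which only $a$ is allowed at $s$. Let $V^{sa}$ be its value. At each state $x\ne s$ an optimal action remains available, so $(V^*-V^{sa})(x)\le\gamma\|V^*-V^{sa}\|$. The norm is therefore attained at $s$. It follows that, for every deterministic $\pi$,

$$g(s,\pi(s))\le G^\pi\Delta(s)\le\mathcal L(\pi),\qquad g\le H\Delta.\tag{5}$$

For the last inequality, modify an optimal policy at one state.

## III. Priced DSEE Algorithm

We work under two assumptions.

- **(A1)** $2\le S,A<\infty$.
- **(A2)** The MDP is communicating, that is, $D<\infty$.

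Ergodicity under the uniform policy, as assumed in [1], implies (A2).

Fix $\delta\in(0,1)$ and define

$$\iota(n)=\log\frac{16S^2A(1+\log_2n)^2}{\delta},\qquad n\ge1.$$

Then $\iota\ge4$, the function $\iota$ is increasing, and $\iota(n)/n$ is decreasing.

Let $N(s,a)$ count the visits to $(s,a)$ during exploration. Let $n(s,a)$ be the largest power of two not exceeding $\max\{N(s,a),1\}$. The estimates $\hat r(s,a)$ and $\hat P_{sa}$ are the empirical means over the first $n(s,a)$ such visits. Before the first visit, they are an arbitrary number in $[0,1]$ and an arbitrary distribution.

With $d(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, define weights and uncertainty sets by

$$w(s,a)=\frac{\iota(n(s,a))}{n(s,a)},\qquad \mathcal P(s,a)=\{p:\ d(p,\hat P_{sa})\le Sw(s,a)\}.$$

The algorithm stores a sequence of models $j=0,1,\dots$, of which model $0$ is the initial estimate. Let $\hat V_j^\pi$, $\hat{\mathcal L}_j$ and $\hat g_j$ be the values, losses and return gaps in model $j$. Let $\hat\pi^j$ be a deterministic optimal policy of that model, and let $\hat\pi^j_{sa}$ attain $\hat g_j(s,a)$.

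Exploration is governed by a price function $\ell\ge0$, a budget $M$ and a cap $K$, through the equation

$$h(s)=\operatorname{clip}_{[0,K]}\ \max_{a\in\mathcal A}\ \max_{p\in\mathcal P(s,a)}\big\{Mw(s,a)-\ell(s,a)+ph\big\}.\tag{6}$$

Its right side is monotone and continuous in $h$, so iteration from zero converges to a least solution.

> **Procedure Explore$(\ell,M,K)$.** Repeat:
>
> 1. Let $h$ be the least solution of (6). If $h(s_t)=0$, return.
> 2. Let $a_t$ attain the maximum in (6) at $s_t$.
> 3. Use $\pi_t=\hat\pi^j_{s_ta_t}$ for one step, where $j$ is the latest stored model. Update the counts and estimates.

> **Algorithm 1: Priced DSEE**
>
> *Calibration.* For $K=2,4,8,\dots$, run Explore$(1,40SK,K)$, stopping after the first call that ends with $D(\hat P)<K$. Set $\bar D=5D(\hat P)$ and $\bar B=\min\{\bar D,H\}$.
>
> *Schedule.* Set $\epsilon_j=2^{-j}H$ for $j\ge0$. For $j\ge1$, set
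>
> $$m_j=\frac{\bar DH\bar B^2}{\epsilon_j^2}+\frac{H^2\bar B}{\epsilon_j},\qquad M_j=2^{20}\big(m_j+SH(\bar D+H)\big),$$
>
> $$T_j=\min\{t\in\mathbb N:\ t/\iota(t)\ge SAM_j/\epsilon_j\}.$$
>
> For $j=1,2,\dots$:
>
> 1. *Exploitation.* Use $\hat\pi^{j-1}$ while $t<T_j$.
> 2. *Exploration.* Set $\ell_j=\min\{H,\ \hat g_{j-1}+2\epsilon_{j-1}\}$ and run Explore$(\ell_j,M_j,2\bar DH)$.
> 3. Store the current estimates as model $j$.
> 4. If $\hat g_j(s,a)>3\epsilon_j$ whenever $a\ne\hat\pi^j(s)$, use $\hat\pi^j$ forever.

All the times $T_j$ can be announced once calibration ends. Exploration epoch $j$ begins at $T_j$, unless the previous one is still running or the algorithm has committed. As in [1], the end of an exploration epoch depends on the data.

## IV. Analysis of the Priced DSEE Algorithm

We first bound the error of the stored models, then the cost of obtaining them. We finish with the lower bound.

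**Theorem 1 (*Relative concentration of value functions*).** On the event $\mathcal E$ of Lemma 1, which has probability at least $1-\delta/2$, every stored model $j$ and every deterministic policy $\pi$ satisfy

$$\|\hat V_j^\pi-V^\pi\|\le\epsilon_j+\tfrac14\mathcal L(\pi).\tag{7}$$

Consequently,

$$\mathcal L(\hat\pi^j)\le3\epsilon_j,\qquad \tfrac34g-2\epsilon_j\le\hat g_j\le\tfrac54g+3\epsilon_j,\tag{8}$$

$$\tfrac34g(s,a)\le\tfrac34\mathcal L(\hat\pi^j_{sa})\le\ell_{j+1}(s,a)\le\tfrac54g(s,a)+5\epsilon_j.\tag{9}$$

The proof rests on Lemmas 1–6. Define the following functions on pairs:

$$\sigma^2=1+\mathrm{Var}_P(V^*),\qquad \xi=\hat r-r+\gamma(\hat P-P)V^*.$$

**Lemma 1 (*Concentration of the estimates*).** There is an event $\mathcal E$ of probability at least $1-\delta/2$ on which, at all times and all pairs,

$$d(P_{sa},\hat P_{sa})\le Sw(s,a),\qquad |\xi|\le2\sigma\sqrt w+Bw.$$

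*Proof.* Both claims are trivial at an unvisited pair, where $w\ge4$. Attach to each pair an i.i.d. sequence of outcomes, read in order during exploration. Fix a pair and $n=2^i$, and let $w=\iota(n)/n$.

The Chernoff bound, together with $(\sqrt x-\sqrt y)^2\le\mathrm{kl}(x,y)$, shows that each of the $S$ terms of $d(P_{sa},\hat P_{sa})$ exceeds $w$ with probability at most $2e^{-\iota(n)}$. By the inequalities of Hoeffding and Bernstein, each of

$$|\hat r-r|\le\sqrt{w/2},\qquad |(\hat P-P)V^*|\le\sqrt{2w\,\mathrm{Var}_P(V^*)}+\tfrac23Bw$$

also fails with probability at most $2e^{-\iota(n)}$. These bounds imply the claims. The total failure probability is at most $4S^2A\sum_{i\ge0}e^{-\iota(2^i)}\le\delta/2$. ∎

**Lemma 2 (*Change of transition law*).** Let $p,q$ be distributions with $d(p,q)\le\rho$, and let $y:\mathcal S\to[0,K]$.

(i) We have $|qy-py|\le2\sqrt{\rho\,\mathrm{Var}_p(y)}+K\rho$.

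(ii) Let $\varphi(z)=z-z^2/(4K)$. Suppose $py\le y(s)-u+v$ for a state $s$ and numbers $u,v\ge0$. Then

$$\mathbb E_{s'\sim q}\exp\frac{\varphi(y(s'))-\varphi(y(s))+u/2-v-10K\rho}{16K}\le1.$$

*Proof.* For (i), sum the identity $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ against $y-py$ and apply Cauchy–Schwarz.

For (ii), put $V=\mathrm{Var}_p(y)$. On $[0,K]$, the function $\varphi$ is concave with slope in $[1/2,1]$. Hence

$$p\varphi(y)=\varphi(py)-\frac V{4K}\le\varphi(y(s))-\frac u2+v-\frac V{4K}.$$

The function $X=\varphi(y)-p\varphi(y)$ satisfies $|X|\le K$ and $pX^2\le V$. Part (i) gives $qX\le V/(8K)+9K\rho$. Since $q\le2p+2(\sqrt q-\sqrt p)^2$, we also have $qX^2\le2V+2K^2\rho$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain

$$16K\log\big(qe^{X/(16K)}\big)\le qX+\frac{qX^2}{16K}\le\frac V{4K}+10K\rho.$$

Adding the two displays proves (ii). ∎

**Lemma 3 (*Certificate at the end of exploration*).** Suppose Explore$(\ell,M,K)$ returns and $\ell\le u$ for a constant $u>0$. Suppose some kernel $p$ with rows in the uncertainty sets has $uD(p)<K$. Then $0\le h\le uD(p)$, and every kernel $q$ with rows in those sets satisfies

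$$Mw\le\ell+h-qh.$$

*Proof.* Equation (6) gives $h\ge\min\{K,ph-u\}=ph-u$. Since $h$ vanishes at the current state, (3) yields $h\le uD(p)<K$. The upper clip in (6) is therefore inactive, which gives the inequality. ∎

**Lemma 4 (*Estimate of the diameter*).** On $\mathcal E$, calibration uses only caps $K\le10D$, and its output satisfies $D\le\bar D\le25D$.

*Proof.* Consider the end of the call with cap $K$. Let $(p,q)$ be either $(P,\hat P)$ or $(\hat P,P)$. We claim that $D(p)<K$ implies $D(q)\le5D(p)$.

Lemma 3 gives $40SKw\le1+h-qh$ with $0\le h\le D(p)$. Fix a target state, and let $y(s)\le D(p)$ be the least expected time to reach it from $s$ under $p$. Every other state $s$ has an action $a$ with $p_{sa}y=y(s)-1$. By Lemma 2(ii) and Jensen's inequality,

$$q_{sa}\varphi(y)\le\varphi(y(s))-\tfrac12+10KSw(s,a)\le\varphi(y(s))-\tfrac14+\tfrac14\big(h(s)-q_{sa}h\big).$$

Under these actions and the kernel $q$, the function $4\varphi(y)+h$ thus decreases in expectation by at least one per step until the target is reached. Its values lie in $[0,5D(p)]$, which proves the claim.

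Calibration therefore stops no later than the first $K>5D$. When it stops, $D(\hat P)<K$, so $D\le5D(\hat P)$. Also $D(\hat P)\le5D$: this follows from the claim if $D<K$, and from $D(\hat P)<K\le D$ otherwise. ∎

**Lemma 5 (*Total variance and comparison of models*).** Let $\pi$ be deterministic, and let $\hat G^\pi$ be defined as $G^\pi$ with $\hat P$ in place of $P$.

(i) We have $\|G^\pi\sigma^2\|\le\Sigma:=4BH$.

(ii) On $\mathcal E$, if $S\|G^\pi w\|\le2^{-10}$, then $\|\hat G^\pi c-G^\pi c\|\le\frac18\|G^\pi c\|$ for every $c\ge0$.

*Proof.* Let $y:\mathcal S\to[0,Y]$ satisfy $Py\le y+u$ at the pairs used by $\pi$, where $u\ge0$ is constant. Put $z=Y-y$. At these pairs,

$$(Pz)^2\ge z^2+2z(Pz-z)\ge z^2-2Yu,$$

so $\mathrm{Var}_P(y)\le P(z^2)-z^2+2Yu$. By (2),

$$G^\pi\mathrm{Var}_P(y)\le Y^2+2YuH.\tag{10}$$

By (4), we may take $y=V^*-\min V^*$, $Y=B$ and $u=1$. This gives $G^\pi\sigma^2\le H+B^2+2BH\le4BH$, proving (i).

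For (ii), let $\Gamma$ be the least constant such that $\|\hat G^\pi c\|\le\Gamma\|G^\pi c\|$ for all $c\ge0$. It is at most $H$, hence finite. Fix $c\ge0$, and let $y=G^\pi c$ and $Y=\|y\|$. Since $y\ge\gamma Py$ along $\pi$, (10) applies with $u=Y/H$ and gives $G^\pi\mathrm{Var}_P(y)\le3Y^2$.

Now $\hat G^\pi c-y=\gamma\hat G^\pi(\hat P-P)y$. Lemma 2(i) and Cauchy–Schwarz give

$$\|\hat G^\pi c-y\|\le\Gamma\Big\|G^\pi\Big(2\sqrt{Sw\,\mathrm{Var}_P(y)}+YSw\Big)\Big\|\le\Gamma Y\Big(\frac{\sqrt3}{16}+2^{-10}\Big)\le\frac{\Gamma Y}9.$$

Hence $\Gamma\le1+\Gamma/9$, so $\Gamma\le9/8$, and (ii) follows. ∎

The next lemma converts the certificate into an error bound. Cauchy–Schwarz alone would give it with $DH^2B$ in place of $DHB^2$. Removing this factor $H/B$ is what makes the final rate sharp.

**Lemma 6 (*Error under priced exploration*).** Let $f\ge0$ be a function on pairs and let $\eta\ge0$ be a constant. Suppose that

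$$f\le g+\eta+h-Ph,\qquad \mathrm{sp}(h)\le DH.$$

Then every deterministic $\pi$ satisfies

$$\|G^\pi f\|\le H(\mathcal L(\pi)+\eta+D),\tag{11}$$

$$\|G^\pi(\sigma\sqrt f)\|\le104\sqrt{H^2B(\mathcal L(\pi)+\eta)+DHB^2}.\tag{12}$$

*Proof.* Inequality (11) follows from (2) and (5). If $D\ge H/2$, then $H\le2B$, and (12) follows from (11), Lemma 5(i) and Cauchy–Schwarz. Assume now that $D<H/2$, so $B=D$.

Put $\kappa=8\sqrt\Sigma$, fix $\lambda\ge\kappa$, and define

$$b=\sigma\sqrt f,\qquad c=\min\{\lambda\Delta,\ \kappa(1+\Delta)\}.$$

Let $W$ be the optimal discounted value for the kernel $P$ and the reward $b-c$. Let $\nu$ be a deterministic policy attaining it. We have $W\ge0$, because $c$ vanishes on optimal actions of the original MDP. Moreover,

$$G^\pi b\le W+G^\pi c\le\|W\|+\lambda\mathcal L(\pi).\tag{13}$$

*Step 1: The maximum of $W$ is controlled by its minimum.* The Bellman equation gives $W\ge-\kappa(1+\Delta)+PW-\|W\|/H$. By (4),

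$$W+\kappa V^*\ge P(W+\kappa V^*)-2\kappa-\|W\|/H.$$

Using (3), $\mathrm{sp}(V^*)\le D$ and $D/H<1/2$, we get $\mathrm{sp}(W)\le3\kappa D+\|W\|/2$. Hence

$$\|W\|\le2\min W+6\kappa D.\tag{14}$$

*Step 2: Two second-moment bounds.* Run $\nu$ from one of its stationary distributions. Let $\tau$ be an independent time with $\mathbf P(\tau>t)=\gamma^t$ for $t\ge0$. For any function $k$ on pairs, write $k_t=k(s_t,\nu(s_t))\mathbf 1\{t<\tau\}$. Let $\mathcal F_t$ be generated by the states and these indicators up to time $t$. Set

$$\bar b=G^\nu b,\quad \bar c=G^\nu c,\quad Y=\sum_tb_t,\quad Z=\sum_tc_t,\quad \Phi=\mathbb E\sum_tf_t.$$

Then $\bar b_t=\mathbb E[\sum_{i\ge t}b_i\mid\mathcal F_t]$, and likewise for $\bar c_t$. Since $\bar b-\bar c=W\ge0$, we have $\bar c\le\bar b$. All moments below are finite because $\tau$ is geometric.

For $x\ge0$, apply Lemma 5(i) at the first time that $\bar b_t^2>x$. This gives

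$$\mathbb E\sum_t\sigma_t^2\,\mathbf 1\{\bar b_t^2>x\}\le\Sigma\,\mathbf P\big(\sup_t\bar b_t^2>x\big).$$

Integrate over $x$. Since $0\le\bar b_t\le\mathbb E[Y\mid\mathcal F_t]$, Doob's $L^2$ inequality yields $\mathbb E\sum_t\sigma_t^2\bar b_t^2\le4\Sigma\,\mathbb EY^2$. By Cauchy–Schwarz,

$$\mathbb EY^2\le2\,\mathbb E\sum_tb_t\bar b_t\le2\sqrt{\Phi\cdot4\Sigma\,\mathbb EY^2},\qquad\text{so}\qquad \mathbb EY^2\le16\Sigma\Phi.\tag{15}$$

Next let $Q=\mathbb E\sum_tc_t\bar c_t$. We have $\mathbb EZ^2\le2Q$ and

$$Q\le\mathbb E\sum_tc_t\bar b_t\le\mathbb E[ZY]\le\sqrt{2Q\,\mathbb EY^2}.$$

Therefore

$$Q\le2\,\mathbb EY^2\le32\Sigma\Phi=\kappa^2\Phi/2.\tag{16}$$

*Step 3: The prices along $\nu$.* We claim that, at every pair used by $\nu$,

$$g\le Hc/\lambda+c\bar c/\kappa^2.$$

If $c=\lambda\Delta$ at the pair, this follows from $g\le H\Delta$. Otherwise $c\ge\kappa$ there. Since $c\ge\kappa\Delta$ everywhere, (5) then gives $g\le G^\nu\Delta\le\bar c/\kappa\le c\bar c/\kappa^2$.

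Stationarity implies $\mathbb E\sum_t(h-Ph)_t=0$. The hypothesis on $f$, the claim, (16) and $\mathbb EZ\le\mathbb EY$ now give

$$\Phi\le\frac H\lambda\,\mathbb EY+\frac\Phi2+H\eta.$$

Together with (15), this yields $(\mathbb EY)^2\le32\Sigma H(\mathbb EY/\lambda+\eta)$. Since $W\le\bar b$,

$$\min W\le\mathbb EY\le32\Sigma H/\lambda+\sqrt{32\Sigma H\eta}.$$

Substitute this into (14) and (13). Choose $\lambda=8\sqrt{\Sigma H/\mathcal L(\pi)}$, which is at least $\kappa$, or let $\lambda\to\infty$ if $\mathcal L(\pi)=0$. We obtain

$$\|G^\pi b\|\le32H\sqrt{B\mathcal L(\pi)}+16H\sqrt{2B\eta}+96B\sqrt{DH}.$$

Since $32^2+2\cdot16^2+96^2\le104^2$, Cauchy–Schwarz gives (12). ∎

***Proof of Theorem 1.*** We first show that (7) implies (8) and (9). Applying (7) to an optimal policy gives $\hat V_j^*\ge V^*-\epsilon_j$. Applying it to $\hat\pi^j$ then gives $\mathcal L(\hat\pi^j)\le8\epsilon_j/3$ and $\hat V_j^*\le V^*+2\epsilon_j$. Hence every deterministic $\pi$ satisfies

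$$\tfrac34\mathcal L(\pi)-2\epsilon_j\le\hat{\mathcal L}_j(\pi)\le\tfrac54\mathcal L(\pi)+3\epsilon_j.$$

Minimizing over policies with $\pi(s)=a$ gives (8). Taking $\pi=\hat\pi^j_{sa}$, and using $\mathcal L\le H$ and (8), gives (9).

We prove (7) by induction. It holds for $j=0$ because $\epsilon_0=H$. At the end of exploration epoch $j\ge1$, Lemmas 3 and 4 give

$$M_jw\le\ell_j+h-Ph,\qquad 0\le h\le DH.\tag{17}$$

By (2), $\|G^\pi w\|\le H(H+D)/M_j\le2^{-20}/S$, so Lemma 5(ii) applies.

The induction hypothesis and (9) give $\ell_j\le\frac54(g+8\epsilon_j)$. Thus Lemma 6 applies with $f=\frac45M_jw$, $\eta=8\epsilon_j$ and the function $\frac45h$. Put

$$\Theta=\frac{H^2B(\mathcal L(\pi)+8\epsilon_j)+DHB^2}{M_j}.$$

The definition of $M_j$ gives

$$\Theta\le2^{-20}\epsilon_j\big(\mathcal L(\pi)+9\epsilon_j\big)\le2^{-20}\big(3\epsilon_j+\tfrac16\mathcal L(\pi)\big)^2.$$

By (12), $\|G^\pi(\sigma\sqrt w)\|\le104\sqrt{5\Theta/4}$. By (11) and $B\le H$, we have $B\|G^\pi w\|\le B\|G^\pi w\|^{1/2}\le\sqrt{5\Theta/4}$. Lemmas 1 and 5(ii) therefore yield

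$$\big\|\hat G^\pi|\xi|\big\|\le\tfrac98\cdot209\sqrt{5\Theta/4}\le\epsilon_j+\tfrac18\mathcal L(\pi).$$

Finally, $\hat V_j^\pi-V^*=\hat G^\pi(\xi-\Delta)$, so

$$\hat V_j^\pi-V^\pi=\hat G^\pi\xi-(\hat G^\pi\Delta-G^\pi\Delta).$$

The last term has norm at most $\mathcal L(\pi)/8$ by Lemma 5(ii). This proves (7). ∎

**Remark 1 (*Robustness*).** Unlike [1], we exploit with the empirically optimal policy instead of solving a robust Bellman equation. The proof above is deterministic given the inequalities of Lemma 1. Hence $\hat\pi^j$ is $3\epsilon_j$-optimal simultaneously in every communicating MDP that has satisfied those inequalities with the estimates so far.

By (9), the regret of a step in exploration epoch $j$ is at most $\frac43$ times its price. It remains to bound the total price.

**Lemma 7 (*Cost of exploration*).** With probability at least $1-\delta$, the event $\mathcal E$ holds and the following statements hold for all $T$.

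(i) Calibration occupies at most $CS^2AD\,\iota(T)\log(2T)$ of the first $T$ steps.

(ii) Let $X_j$ be the sum of $\ell_j(s_t,a_t)$ over the steps $t\le T$ of exploration epoch $j$. Then

$$X_1\le CM_1SA\,\iota(T)\log(2T),\qquad X_j\le CM_jSA\,\iota(T)\quad(j\ge2).$$

*Proof.* Write $\iota=\iota(T)$, and consider the $i$-th call Explore$(\ell,M,K)$. Every call has $M\ge40SK$. Sums below range over the steps $t\le T$ of this call, and a subscript $t$ on a weight or price denotes its value at $(s_t,a_t)$ before the step.

*A drift inequality.* Suppose that $y_t:\mathcal S\to[0,K]$, distributions $p_t$, and numbers $u_t,v_t\ge0$ are determined before $s_{t+1}$ is drawn. Suppose also that $p_ty_t\le y_t(s_t)-u_t+v_t$.

Use Lemma 2(ii) with $q=P_{s_ta_t}$ and $\rho=d(p_t,P_{s_ta_t})$. The product of the resulting exponentials is a nonnegative supermartingale. Apply Ville's inequality, and telescope over each interval on which $y_t$ is constant. With probability at least $1-\delta/(8i^2)$, for all $T$,

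$$\sum u_t\le2\sum v_t+20K\sum d(p_t,P_{s_ta_t})+2K(1+U)+32K\log\frac{8i^2}\delta,\tag{18}$$

where $U$ is the number of changes of $y_t$. We use (18) at most twice per call, so the total failure probability is below $\delta/2$.

A calibration call can return only when $40SKw\le1$ at the current state, which requires at least $K$ steps to have elapsed. Also $T_j\ge2^j$. Thus a call with a step at or before $T$ has $i\le1+2\log_2T$, and so $\log(8i^2/\delta)\le\iota$.

*First application.* Take $y_t=K-h_t$, where $h_t$ is the current solution of (6), and let $p_t$ be the maximizing distribution at $s_t$. Since $h_t(s_t)>0$, the drift condition holds with $u_t=\ell_t$ and $v_t=Mw_t$. On $\mathcal E$, the triangle inequality for $\sqrt d$ gives $d(p_t,P_{s_ta_t})\le4Sw_t$.

The function $h_t$ changes only when some count reaches a power of two. Between two such events for the same pair, that pair contributes at least one to $\sum w_t$. Hence $U\le SA+\sum w_t$, and (18) gives

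$$\sum\ell_t\le5M\sum w_t+MSA\iota.\tag{19}$$

At the $k$-th visit to a pair within the call, $w_t\le2\iota/k$. Thus $\sum w_t\le2SA\iota(1+\log T)$, which proves the bound on $X_1$. It also proves (i), because calibration prices equal one and the calibration budgets sum to at most $800SD$ by Lemma 4.

*Second application.* Let $j\ge2$, and let $w'$ and $h'$ be the weights and the solution of (6) at the end of epoch $j-1$. Whether (17) holds for them is determined before epoch $j$ starts, and it does hold on $\mathcal E$. When it holds, apply (18) with

$$y_t=h',\qquad p_t=P_{s_ta_t},\qquad u_t=M_{j-1}w'_t,\qquad v_t=\ell_{j-1}(s_t,a_t).$$

On $\mathcal E$, we have $\ell_j\ge\max\{\frac34g,\epsilon_{j-2}\}$, so (9) gives $\ell_{j-1}\le7\ell_j$. Also $M_j\le4M_{j-1}$. Writing $x=X_j/(M_jSA\iota)$, we obtain

$$\sum w'_t\le SA\iota\,(56x+4).$$

Weights never increase. At the $k$-th visit to a pair in the call, therefore,

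$$w_t\le\min\{w'_t,2\iota/k\}\le\sqrt{2\iota w'_t/k}.$$

Sum over $k$ and apply Cauchy–Schwarz over pairs to get $\sum w_t\le(8SA\iota\sum w'_t)^{1/2}$. Now (19) reads

$$x\le5\sqrt{8(56x+4)}+1,$$

which forces $x\le2^{14}$. ∎

**Theorem 2 (*Regret bound for the Priced DSEE algorithm*).** Under (A1) and (A2), with probability at least $1-\delta$, for all $T\ge1$,

$$\mathbf R_T\le C\,\Psi_T(\iota(T))+C\,\Omega_T,\qquad\text{where}\quad\Omega_T=S^2AH(D+H)\,\iota(T)\log(2T).$$

Suppose in addition that the optimal policy $\pi^*$ is unique, and let $g_{\min}=\min\{g(s,a):a\ne\pi^*(s)\}$. On the same event, $\sup_T\mathbf R_T<\infty$ and

$$\mathbf R_T\le CSA\,\iota(T)\left(\frac{DHB^2}{g_{\min}^2}+\frac{H^2B}{g_{\min}}\right)+C\,\Omega_T.$$

*Proof.* Work on the event of Lemma 7 and write $\iota=\iota(T)$. In each call the prices are bounded away from zero, while their sum up to time $T$ is $o(T)$. Hence every call ends. Calibration contributes at most $C\Omega_T$ to the regret.

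If the test in line 4 passes, (8) shows that $g(s,a)>0$ whenever $a\ne\hat\pi^j(s)$. Then $\hat\pi^j$ is optimal and no further regret is incurred.

Let $J\le\log_2T$ be the number of indices $j$ with $T_j\le T$. Only exploration epochs $j\le J$ and exploitation epochs $j\le J+1$ can contribute. Exploration epoch $j$ contributes at most $\frac43X_j$.

A step $t\le T$ of exploitation epoch $j$ has $t<T_j$, and hence $t<SA\iota M_j/\epsilon_j$. Its loss is at most $3\epsilon_{j-1}=6\epsilon_j$. That epoch therefore contributes at most $6SA\iota M_j$.

Since $M_1\le CSH(D+H)$, Lemma 7 gives

$$\mathbf R_T\le C\Omega_T+CSA\iota\sum_{j=1}^{J+1}m_j.\tag{20}$$

If $J=0$, the right side is at most $C\Omega_T$. Otherwise the sum is at most $8m_J$, because $2m_j\le m_{j+1}\le4m_j$.

Put $\theta=T/(SA\iota)$. Since $T\ge T_J$ and $t/\iota(t)$ increases, we have $m_J/\epsilon_J\le\theta$. Applying this to each of the two terms of $m_J$ gives

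$$\frac{\bar DH\bar B^2}{\epsilon_J^2}\le(\bar DH\bar B^2)^{1/3}\theta^{2/3},\qquad\frac{H^2\bar B}{\epsilon_J}\le H\sqrt{\bar B\theta}.$$

Together with (20) and Lemma 4, this proves the first bound.

Now suppose $\pi^*$ is unique, and let $j^*$ be the first index with $7\epsilon_{j^*}\le g_{\min}$. If epoch $j^*$ is reached, (8) gives $\hat\pi^{j^*}=\pi^*$ and $\hat g_{j^*}\ge\frac{13}4\epsilon_{j^*}$ at every other action. The test therefore passes by epoch $j^*$, at a finite time. The sum in (20) may be stopped at $j^*$, and $\epsilon_{j^*}>g_{\min}/14$ gives the second bound. ∎

We now show that both terms of (1) are necessary. The tree construction is adapted from [12] and [17, Ch. 38]. The exponent $2/3$ arises from paying for observations, as in partial monitoring [17, Ch. 37].

**Theorem 3 (*Regret lower bound*).** Let $S\ge3$, $A\ge2$, $\gamma\ge1/2$, $D\ge8\log_2S$ and $0<\delta\le1/8$. Put $\Lambda=\log(1/(4\delta))$, and let $T\ge SA\max\{D,H\}\Lambda$. For every algorithm there is an MDP with at most $S$ states, $A$ actions and diameter at most $D$, ergodic under the uniform policy, on which

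$$\mathbf P\big(\mathbf R_T\ge c_0\Psi_T(\Lambda)\big)>\delta.$$

Here $c_0>0$ is a universal constant.

*Proof.* Let $q=8/D$ and $k=\lfloor\log_2(S-1)\rfloor-1$, so that $k+1\le1/q$.

*The instances.* The states are a hub $o$, a trap $z$, and a complete binary tree of depth $k$. The process starts at $o$, and rewards are zero outside $o$.

- At an internal tree node, action 1 moves left and all other actions move right.
- At a leaf $x$, action $a$ moves to $o$ with probability $p(x,a)$, and to $z$ otherwise.
- At $z$, every action moves to $o$ with probability $q$ and otherwise stays.
- At $o$, a *leaving* action moves to the root with probability $q$ and otherwise stays. The hub actions are specified below.

Fix $\alpha\in(0,1/8]$. In the base model $\mathcal M_0$, set $p(x,1)=\frac12+\alpha$ and $p(x,a)=\frac12$ for $a\ne1$. For a leaf $x$ and $a\ne1$, the model $\mathcal M_{xa}$ changes only $p(x,a)$, to $\frac12+2\alpha$. There are $2^k(A-1)\ge SA/8$ such alternatives.

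The hub is reached from any state in expected time at most $2/q$. From the hub, any tree node can be reached in expected time at most $2/q$. Repeated use of action 1 at a leaf reaches the trap in expected time at most $\frac83\cdot\frac2q$. Thus the diameter is at most $8/q=D$. The uniform policy induces an irreducible chain with a self-loop, so it is ergodic.

*A testing inequality.* Observe the interaction, including the algorithm's internal randomness, up to a stopping time bounded by $T$. Suppose the expected number of observed leaf steps under $\mathcal M_0$ is at most $n_0$. Some alternative pair $(x,a)$ is then used at most $8n_0/(SA)$ times in expectation.

Since $\mathrm{kl}(\frac12,\frac12+2\alpha)\le11\alpha^2$, the chain rule bounds the relative entropy between the two stopped histories by $88\alpha^2n_0/(SA)$. The Bretagnolle–Huber inequality [17, Thm. 14.2] states that $\mathbf P(E^c)+\mathbf Q(E)\ge\frac12e^{-\mathrm{KL}(\mathbf P\|\mathbf Q)}$. Hence, for every event $E$ of the stopped history,

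$$\frac{88\alpha^2n_0}{SA}<\Lambda\quad\Longrightarrow\quad\max\{\mathbf P_0(E^c),\mathbf P_{xa}(E)\}>\delta.\tag{21}$$

*The first term.* At the hub, let action 1 pay one and stay. Let all other actions pay zero and be leaving actions. Then $V^*(o)=H$, and

$$V^*(o)-V^*(z)=\frac1{1-\gamma+\gamma q}\ge\frac B9.$$

Every suboptimal leaf action therefore has gap at least $\alpha B/18$.

Under any stationary policy, the return time $\tau_o$ to the hub has mean at most $1+q(k+1+1/q)\le3$. The expected discounted number of visits to $o$, starting there, is $1/(1-\mathbb E\gamma^{\tau_o})\ge H/3$. Writing $u_t=1-\pi_t(1\mid o)$, we obtain $\mathcal L(\pi_t)\ge u_tH/3$.

Choose

$$\alpha=\frac18\left(\frac{SA\max\{D,H\}\Lambda}T\right)^{1/3},\qquad R=\frac{\alpha BT}{40}.$$

Stop just before the first step $t$ with $u_1+\dots+u_t>3R/H$, or after step $T$. Each leaf visit requires its own move from the hub to the root, so we may take $n_0=3qR/H$. Then $88\alpha^2n_0/(SA)\le53\Lambda/512$. Apply (21) to

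$$E=\Big\{\sum_{t\le T}u_t\le\frac{3R}H\ \text{ and }\ \sum_{t\le T}\pi_t(1\mid x)\ge\frac T2\Big\},$$

which is determined by the stopped history.

In $\mathcal M_0$, failure of the first condition gives $\mathbf R_T>R$, and failure of the second gives $\mathbf R_T\ge\alpha BT/36>R$. In $\mathcal M_{xa}$, action 1 is suboptimal at $x$, so $E$ also gives $\mathbf R_T>R$. Since $R$ is $1/320$ times the first term of $\Psi_T(\Lambda)$, that term is necessary.

*The second term.* If $D>H$, the assumption on $T$ makes the second term of $\Psi_T(\Lambda)$ no larger than the first. Assume therefore that $D\le H$. Now let every hub action pay one and be a leaving action.

For a stationary policy $\pi$, let $\bar p$ be the probability that a pass through the tree ends with a direct move to $o$. Put $\zeta=\gamma q/(1-\gamma+\gamma q)$ and $\psi=\zeta\gamma^{k+1}$. Here $\zeta$ is the expected discount over one sojourn at $o$ or at $z$. Conditioning on one cycle gives

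$$V^\pi(o)=\frac{H(1-\zeta)}{1-\psi\big(\zeta+\bar p(1-\zeta)\big)}.$$

Let $\theta=1/(qH)\le1/8$. Then $\theta/2\le1-\zeta\le\theta$ and $1-\gamma^{k+1}\le\theta$. Hence $\psi\ge3/4$ and $1-\psi\zeta\le3\theta$, and

$$\frac{\partial V^\pi(o)}{\partial\bar p}\ge\frac{H\psi(1-\zeta)^2}{(1-\psi\zeta)^2}\ge\frac H{48}.$$

Let $y_t$ be the probability that $\pi_t$, started at the root, uses action 1 at the leaf it reaches. Then $\mathcal L(\pi_t)\ge H\alpha(1-y_t)/48$ in $\mathcal M_0$, and $\mathcal L(\pi_t)\ge H\alpha y_t/48$ in every $\mathcal M_{xa}$.

Observe all $T$ steps, so that $n_0=qT$, and take $\alpha=\frac1{32}\sqrt{SAD\Lambda/T}$. Then $88\alpha^2n_0/(SA)=11\Lambda/16$. Apply (21) to $E=\{\sum_{t\le T}y_t\ge T/2\}$. In one of the two models, with probability greater than $\delta$,

$$\mathbf R_T\ge\frac{H\alpha T}{96}=\frac{H\sqrt{SAD\Lambda T}}{3072}.$$

Using the construction that corresponds to the larger term of $\Psi_T(\Lambda)$ completes the proof. ∎

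**Remark 2 (*Tightness*).** If $\delta\le1/(SA(1+\log_2T))$ and $\delta\le1/8$, then $\iota(T)\le C\Lambda$. Moreover, $\Omega_T\le\Psi_T(\iota(T))$ once $T$ exceeds a polynomial in $S,A,D,H$ and $\log(1/\delta)$. In this regime, and for the parameters allowed in Theorem 3, the upper and lower bounds match up to a universal constant.

## V. Conclusions

We determined the minimax all-state regret of discounted RL on a single trajectory, in its joint dependence on the numbers of states and actions, the diameter, the horizon and time. The exponent $2/3$ in [1] is optimal in the worst case. Pricing exploration by return gaps replaces the possibly exponential constant of [1] with the optimal polynomial, and reduces the factor $\log T$ to $(\log\log T)^{1/3}$. We have not optimized the numerical constants or analyzed the cost of solving (6), and we do not claim that the additive term $\Omega_T$ is necessary.
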